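# Robust Geometric Programming over Ellipsoids is Tractable up to a Doubly Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hsiung, Kim, and Boyd asked whether robust geometric programs with polyhedral or ellipsoidal uncertainty are tractable. Chassein and Goerigk showed that the polyhedral case is co-NP hard. We prove a positive result for ellipsoids. Let each constraint have at most $K$ terms. Under the usual boundedness and interior assumptions, a randomized algorithm with polynomially many real arithmetic operations finds a robust feasible solution whose cost is, to any prescribed accuracy, at most the robust optimum for the ellipsoid enlarged by a factor $O((\log\log K)^2)$. If a fixed relative violation of the constraints is tolerated, the factor is $O(\log\log K)$. The factor does not depend on the numbers of variables, constraints, or uncertain parameters, or on the magnitude of the data.

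**Keywords** Robust optimization; Geometric programming; Ellipsoidal uncertainty; Safe approximation; Tightness factor

## 1 Introduction

The coefficients and exponents of a geometric program are often fitted to measurements, and a confidence ellipsoid is a natural description of their error. Hsiung, Kim, and Boyd [13] formulated the corresponding robust problem for ellipsoids and for polyhedra, and asked whether it is tractable. Checking even one robust constraint requires maximizing a convex function over the uncertainty set. Chassein and Goerigk [6] used this to prove co-NP hardness for polyhedra. Their result does not cover ellipsoids.

When no exact method is available, one looks for a safe approximation, which returns only robust feasible solutions. Its quality is measured by the *tightness factor* of Ben-Tal and Nemirovski [3, 4]. A factor $\theta$ means that the solution is as good as the best one protected against a $\theta$ times larger uncertainty set. Safe approximations of robust geometric programs are given in [13] and by Saab, Burnell, and Hoburg [17]. We know of no published bound on their tightness factors. Chandrasekaran and Shah [5] obtain exact reformulations when the exponents of different terms vary independently.

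In this paper all terms may depend on the same uncertain parameters. We give a randomized polynomial method with tightness factor $O((\log\log K)^2)$, where $K$ is the largest number of terms in a constraint. Elementary arguments give a factor of order $\log K$ (Remark 3.8), so the improvement over them is exponential.

Among related problems, the closest is finding the mode of a Gaussian mixture, for which random projection gives quasi-polynomial approximation schemes [14, 16]. For moments of linear forms, there are dimension-free certificates in the subgaussian case [8] and polynomial approximation factors in general [12]. Random projection reduces our problem to a dimension $D$ of about $\log^2K$. Exhaustive search is then still too slow, because we can afford only about $e^{\sqrt D}$ operations. Barak, Kothari, and Steurer [2] reach such a running time for a quartic problem by repeatedly concentrating a covariance matrix. We also concentrate a covariance matrix, using matrix multiplicative weights [1, 19].

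The main new ingredient is Lemma 3.4. It shows that, on average, a gain of $\delta$ in this process can be obtained by a random guess whose information cost is proportional to $\delta$, however small $\delta$ is. The use of a Brownian drift to bound such a cost follows Föllmer's method, as presented in [9, 15].

## 2 Robust Geometric Programming

We use the model of [13]. Write $\operatorname{lse}(z)=\log\sum_k e^{z_k}$, and let $|\cdot|$ be the Euclidean norm. The data $\tilde A_i(\cdot)\in\mathbb R^{K^i\times n}$ and $\tilde b_i(\cdot)\in\mathbb R^{K^i}$ are affine functions of a parameter in an ellipsoid. After an affine substitution, this ellipsoid is the unit ball of $\mathbb R^L$. For $\theta\ge1$, the program $(RGP_\theta)$ is

$$\begin{array}{lll}\text{minimize}& c^Ty\\ \text{subject to}&\max\limits_{|u|\le\theta}\operatorname{lse}(\tilde A_i(u)y+\tilde b_i(u))\le0& i=1,\dots,m\\ &Gy+h=0,\quad |y|\le B.\end{array}$$

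Here $B$ is a given bound. We want to solve $(RGP_1)$. Let $OPT_\theta$ be the optimal value of $(RGP_\theta)$, and put

$$K=\max_iK^i,\qquad \ell=\log\log(16K)>1 .$$

For fixed $y$, each robust constraint says that a function

$$f(u)=\sum_{k=1}^K w_ke^{\langle a_k,u\rangle},\qquad w_k\ge0,\ a_k\in\mathbb R^L,\tag{1}$$

is at most $1$ on a ball. As noted in [6], the data of the convex form are in general irrational. We therefore count operations on real numbers: arithmetic, comparisons, $\exp$, $\log$, symmetric eigendecompositions, and uniform or Gaussian random draws.

A finitely supported distribution $w$ on vectors is *symmetric* if $w(a)=w(-a)$. We write $\mu_p$ for the mean of a distribution $p$, and $\mathrm{KL}$ for relative entropy. We use the following standard facts.

**(F1)** $\log\mathbb E_we^{\langle a,v\rangle}=\max_p\{\langle\mu_p,v\rangle-\mathrm{KL}(p\|w)\}$. The maximum is attained at $p(a)\propto w(a)e^{\langle a,v\rangle}$.

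**(F2)** If $P(E)\ge\frac12$, then $Q(E)\ge\frac14e^{-2\mathrm{KL}(P\|Q)}$.

**(F3)** Let $z_t$ be a Brownian motion with covariance $\kappa tI$, and let $\alpha$ be a bounded adapted drift. The law of $z_t+\int_0^t\alpha_r\,dr$ has relative entropy at most $\frac1{2\kappa}\mathbb E\int_0^t|\alpha_r|^2dr$ with respect to $N(0,\kappa tI)$ [15].

**(F4)** Let $X,Y$ be continuous Gaussian processes on a compact set, with the same mean function. If $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max X\le\mathbb E\max Y$. This is the Sudakov–Fernique inequality in the form given in [7].

## 3 Approximation Result

We first consider a single constraint at a fixed point $y$.

**Definition 3.1.** $(Sep_{\theta,\varepsilon})$
Given $f$ as in (1), either return $u$ with $|u|\le\theta$ and $f(u)>1$, or assert correctly that $f\le1+\varepsilon$ on the unit ball.

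**Theorem 3.2.** *There is an absolute constant $C$ such that a randomized algorithm solves $(Sep_{\theta,\varepsilon})$ with probability at least $\frac12$, using a number of operations polynomial in $K$ and $L$, for*

$$\theta=C\ell^2\ \text{ if }\varepsilon=0,\qquad\theta=C\ell\log(e/\varepsilon)\ \text{ if }0<\varepsilon\le1 .$$

*A returned vector $u$ is always valid.*

**Corollary 3.3.** *Let $\varepsilon$ and $\theta$ be as in Theorem 3.2. Suppose that the feasible set of $(RGP_\theta)$ contains a ball of known radius $r_0>0$ in the affine space $Gy+h=0$. For $\eta,\gamma\in(0,1)$, a randomized algorithm finds, with probability at least $1-\gamma$, a point $y$ with*

$$c^Ty\le OPT_\theta+\eta$$

*that is feasible for $(RGP_1)$ with the right-hand sides of the robust constraints replaced by $\log(1+\varepsilon)$. In particular, $y$ is robust feasible if $\varepsilon=0$. The number of operations is polynomial in the dimensions of the data, $\log(B/r_0)$, $\log(2+|c|B/\eta)$, and $\log(1/\gamma)$.*

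The proof uses four lemmas. Suppose that a noisy version of $\log f$ increases along an unknown direction $x$. Its Hessians then contain information about $x$. However, a large value of $x^THx$ may come from a very large eigenvalue whose eigenvector is almost orthogonal to $x$. The first lemma shows that weak information of this kind is correspondingly cheap to obtain.

Let $\Psi(z)=\log\sum_kc_ke^{\langle b_k,z\rangle}$ be an even function on $\mathbb R^D$, with $c_k>0$ and $|b_k|\le R$, where $R\ge10$. Its Hessian is a covariance matrix of the $b_k$, so $0\preceq\nabla^2\Psi\preceq R^2I$. All its derivatives of positive order are bounded. For $\sigma,q>0$, put $T=4\log R$ and $\kappa=\sigma/T$. With $g$ a standard Gaussian vector and $0\le t\le T$, define

$$\Psi_t(z)=\mathbb E\,\Psi\big(z+\sqrt{\kappa(T-t)}\,g\big),\qquad H_t=\nabla^2\Psi_t,\qquad B_t=H_t(H_t+qe^tI)^{-1}.\tag{2}$$

Note that $0\preceq B_t\preceq I$.

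**Lemma 3.4.** *For every unit vector $x$ there are distributions $\nu_t$ on $\mathbb R^D$, $1\le t\le T$, such that*

$$J=\int_1^Te^t\,\mathbb E_{\zeta\sim\nu_t}\big[x^TB_t(\zeta)x\big]\,dt$$

*satisfies*

$$\mathbb E_{z\sim N(0,\sigma I)}[\Psi(z+x)-\Psi(z)]\le\frac{qJ}4+\sqrt{3+2J},\tag{3}$$

$$\int_1^Te^t\,\mathrm{KL}\big(\nu_t\,\|\,N(0,\kappa tI)\big)\,dt\le\frac{55(1+J)}\kappa .\tag{4}$$

*Proof.* Let $z_t$ be a Brownian motion with covariance $\kappa tI$. Put $d_t=x$ for $t\le1$. For $t\ge1$, let $d_t$ solve, along each path,

$$\dot d_t=B_t(\zeta_t)x-d_t,\qquad\zeta_t=z_t+d_t .$$

The right-hand side is Lipschitz in $d_t$. The solution is adapted and satisfies $|d_t|\le1$. Let $\nu_t$ be the law of $\zeta_t$. Below, $H_t$ and $B_t$ are evaluated at $\zeta_t$.

We first bound the displacement. Since $|B_tx|^2\le x^TB_tx$,

$$\frac d{dt}\big(e^t|d_t|^2\big)=e^t\big(2\langle d_t,B_tx\rangle-|d_t|^2\big)\le e^t\big(2x^TB_tx-\tfrac12|d_t|^2\big).$$

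With $M=\int_1^Te^t\,\mathbb E|d_t|^2dt$, integration gives

$$e^T\,\mathbb E|d_T|^2+\tfrac12M\le3+2J.\tag{5}$$

To prove (4), fix $t\ge1$ and write $d_t=\int_{t-1}^t(d_{t-1}+\dot d_r)\,dr$. The integrand is adapted. Applying (F3), with zero drift before time $t-1$, yields

$$\kappa\,\mathrm{KL}\big(\nu_t\|N(0,\kappa tI)\big)\le\mathbb E|d_{t-1}|^2+\int_{t-1}^t\mathbb E|\dot d_r|^2dr .$$

We have $\int_1^Te^r\,\mathbb E|\dot d_r|^2dr\le2J+2M$. Hence $\kappa$ times the left-hand side of (4) is at most

$$e(2+M)+e(2J+2M)\le e(20+14J)\le55(1+J).$$

To prove (3), consider

$$V_t=\Psi_t(\zeta_t)-\Psi_t(z_t)+\langle\nabla\Psi_t(\zeta_t),x-d_t\rangle .$$

The left-hand side of (3) equals $\mathbb EV_1$. Both $\Psi_t$ and its gradient are annihilated by $\partial_t+\frac\kappa2\Delta$. By Itô's formula, $V_t$ is therefore a martingale plus a drift of rate $\langle H_t\dot d_t,x-d_t\rangle$. Put $v=(I-B_t)x$, so that $x-d_t=v+\dot d_t$. Completing the square gives

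$$\langle H_t\dot d_t,v+\dot d_t\rangle\ge-\tfrac14v^TH_tv\ge-\tfrac14qe^t\,x^TB_tx .$$

The last step uses $(I-B_t)H_t(I-B_t)=qe^tB_t(I-B_t)$. Thus $\mathbb EV_1\le\mathbb EV_T+qJ/4$.

Finally, convexity and the bound on the Hessian give

$$V_T\le\langle\nabla\Psi(\zeta_T),x\rangle\le\langle\nabla\Psi(z_T),x\rangle+R^2|d_T| .$$

The first term on the right has mean zero because $\Psi$ is even. Since $e^{T/2}=R^2$, the second has mean at most $\sqrt{3+2J}$ by (5). □

The next lemma determines how much noise we can afford. Its combination of second moments with convexity is an argument of Talagrand [18].

**Lemma 3.5.** *Let $b,b'$ be independent vectors with a finitely supported law $p$, and suppose that $\mathbb Ee^{2\sigma\langle b,b'\rangle}\le e^\lambda$ with $\lambda\ge0$. Put*

$$X(z)=\mathbb E_pe^{\langle b,z\rangle-\sigma|b|^2/2}.$$

*Then $\mathbb E\log X(z)\ge-2\lambda-5$ for $z\sim N(0,\sigma I)$.*

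*Proof.* We have $\mathbb EX=1$ and $\mathbb EX^2=\mathbb Ee^{\sigma\langle b,b'\rangle}\le e^\lambda$. The Paley–Zygmund inequality gives $\Pr(X\ge\frac12)\ge e^{-\lambda}/4$. The function

$$Y(z)=\mathbb E_{b,b'}\exp\big(\langle b+b',z\rangle-\tfrac\sigma2|b|^2-\tfrac\sigma2|b'|^2+\sigma\langle b,b'\rangle\big)$$

has mean at most $e^\lambda$. By Markov's inequality, the set $E=\{X\ge\frac12,\ Y\le8e^{2\lambda}\}$ has probability at least $e^{-\lambda}/8$.

The vector $\nabla\log X(z)$ is the mean of $b$ under the weights proportional to $p(b)e^{\langle b,z\rangle-\sigma|b|^2/2}$. Jensen's inequality for two independent draws from these weights shows that, on $E$,

$$\sigma|\nabla\log X|^2\le\log(Y/X^2)\le2\lambda+\log32 .$$

As $\log X$ is convex, every $z$ satisfies

$$\log X(z)\ge-\log2-\sqrt{(2\lambda+\log32)/\sigma}\,\operatorname{dist}(z,E).$$

Gaussian concentration gives $\mathbb E\operatorname{dist}(z,E)\le\sqrt{2\sigma(\lambda+\log8)}$. Taking expectations proves the claim. □

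We now describe the search procedure.

**Lemma 3.6.** *Let $w$ be a symmetric distribution on at most $2K$ points of $\mathbb R^D$, $D\ge2$. Let $R\ge q\ge10$ and $\vartheta\ge1$. Suppose that some unit vector $x$ satisfies*

$$w\{a:|a|\le R,\ \langle a,x\rangle\ge14q\}\ge\tfrac12e^{-q}.$$

*There is a procedure with polynomially many operations in $K,D,R$ that, with probability at least*

$$\exp\big(-O(q+R\log R\log D/\vartheta)\big),$$

*finds $v$ with $|v|\le\max\{\vartheta,40\sqrt{\log R}\}$ and $\mathbb E_we^{\langle a,v\rangle}>e^q$.*

*Proof.* Put $\sigma=\vartheta/(2R)$, $T=4\log R$, $\kappa=\sigma/T$, and $Z=e^T-e$. Start with the matrix $S=0$, and perform $N=\lceil Z\log D\rceil$ rounds of the following steps.

1. Compute $\Sigma=e^S/\operatorname{tr}e^S$. Let $\Pi$ project onto its eigenvectors with eigenvalues above $1/q$. Let $\tilde\Sigma$ be $\Sigma$ with these eigenvalues lowered to $1/q$. Call a point $a$ *wide* if $a^T\tilde\Sigma a>q/T$, and *retained* if it is not wide and $|a|\le R$. Write $\bar a=(I-\Pi)a$.

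2. Test the vector $5\sqrt T\,\tilde\Sigma^{1/2}g$ for a fresh standard Gaussian $g$, and the vectors $2\sigma\bar a$ for all retained $a$. Record any of them that has the required properties.

3. Form the even function
$$\Psi(z)=\log\sum_{a\text{ retained}}w(a)e^{\langle\bar a,z\rangle-\sigma|\bar a|^2/2},$$
and stop if the sum is empty. Draw $t\in[1,T]$ with density $e^t/Z$, and draw $\zeta\sim N(0,\kappa tI)$.

4. Estimate $H_t(\zeta)$ in (2) by the average $\hat H$ of $\lceil R^4Z^2\rceil$ independent samples of $\nabla^2\Psi(\zeta+\sqrt{\kappa(T-t)}\,g)$. Add $\hat B=\hat H(\hat H+qe^tI)^{-1}$ to $S$.

Call $S$ *promising* if one of the vectors $2\sigma\bar a$ passes the test, or if the wide points have weight at least $e^{-q}/4$.

*A promising matrix gives success with probability at least $e^{-3q}$.* Only the second case needs an argument. Let $a$ be wide, and let $v=5\sqrt T\,\tilde\Sigma^{1/2}g$. Split $g$ into its coordinate $\xi$ in the direction $\tilde\Sigma^{1/2}a$ and the orthogonal part $g'$. Since $q\ge10$, we have $\xi\in[\sqrt q,2\sqrt q]$ with probability at least $e^{-q}$. Independently, $|\tilde\Sigma^{1/2}g'|\le2$ with probability at least $\frac34$, because $\operatorname{tr}\tilde\Sigma\le1$. If both events hold, then $\langle a,v\rangle\ge5q$, and $|v|\le20\sqrt T$ because $\tilde\Sigma\preceq I/q$.

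Consequently, the random variable

$$\mathbf 1\{|v|\le20\sqrt T\}\cdot w\{a:\langle a,v\rangle\ge5q\}$$

has mean at least $\frac3{16}e^{-2q}\ge2e^{-3q}$. It lies in $[0,1]$, so it is at least $e^{-3q}$ with probability at least $e^{-3q}$. In that event $\mathbb E_we^{\langle a,v\rangle}\ge e^{2q}$.

*If $S$ is not promising, Lemma 3.4 gives $J\ge8$.* Let $A$ be the set of retained points with $\langle a,x\rangle\ge14q$. Then $w(A)\ge e^{-q}/4$. A retained point satisfies $|\Pi a|^2/q\le q/T$, so $\langle\bar a,x\rangle\ge13q$ on $A$.

The vectors $2\sigma\bar a$ have norm at most $\vartheta$, and they failed the test. For independent $a,a'$ drawn from $w$ conditioned on $A$, it follows that

$$\mathbb Ee^{2\sigma\langle\bar a,\bar a'\rangle}=\mathbb Ee^{\langle a,2\sigma\bar a'\rangle}\le e^q/w(A)\le e^{2q+2}.$$

Restrict the sum defining $\Psi$ to $A$, and apply Lemma 3.5. For $z\sim N(0,\sigma I)$,

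$$\mathbb E\Psi(z+x)\ge13q+\log w(A)-(4q+9)\ge6q .$$

Jensen's inequality gives $\mathbb E\Psi(z)\le0$. Now (3) forces $J\ge8$.

*A guided process reaches a promising matrix.* For the analysis only, modify step 3. Until $S$ is promising for the first time, draw $\zeta$ from the distribution $\nu_t$ that Lemma 3.4 provides for $x$ and the current $\Psi$. Consider the potential

$$\Phi(S)=\log\operatorname{tr}e^S-x^TSx\ge0,\qquad\Phi(0)=\log D .$$

We have $0\preceq\hat B\preceq I$, and hence $e^{\hat B}\preceq I+2\hat B$. The Golden–Thompson inequality gives

$$\Phi(S+\hat B)-\Phi(S)\le2\operatorname{tr}(\Sigma\hat B)-x^T\hat Bx .$$

Every retained point satisfies $\bar a^T\Sigma\bar a\le q/T$. Since $\hat H$ is an average of covariance matrices of these points, $\operatorname{tr}(\Sigma\hat H)\le q/T$. Thus $\operatorname{tr}(\Sigma\hat B)\le e^{-t}/T$, and the mean of this bound over $t$ is at most $1/Z$.

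Each sampled Hessian has Frobenius norm at most $R^2$, so $\mathbb E\|\hat H-H_t(\zeta)\|\le1/Z$ in operator norm. The resolvent identity gives $\|\hat B-B_t(\zeta)\|\le\|\hat H-H_t(\zeta)\|$. Hence $\mathbb E\,x^T\hat Bx\ge(J-1)/Z$. In each guided round, the conditional expected change of $\Phi$ is therefore at most

$$(3-J)/Z\le-J/(2Z).$$

Let $\tau\le N$ be the number of guided rounds, and let $J_i$ be the value of $J$ in round $i$. Summation gives

$$\mathbb E\sum_{i=1}^\tau J_i/Z\le2\log D.\tag{6}$$

As $J_i\ge8$, we get $\mathbb E\tau\le N/4$. With probability at least $\frac34$, one of the $N$ rounds therefore starts with a promising matrix.

*Comparison with the actual procedure.* The two processes differ only in the draws of $\zeta$ during guided rounds. By the chain rule, (4), and (6), the relative entropy of the guided process with respect to the actual one is at most

$$\mathbb E\sum_{i=1}^\tau\frac{55(1+J_i)}{\kappa Z}\le\frac{220\log D}\kappa=O(R\log R\log D/\vartheta).$$

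By (F2), the actual procedure reaches a promising matrix with probability at least $\exp(-O(1+R\log R\log D/\vartheta))$. Multiplying by $e^{-3q}$ completes the proof. □

The next lemma removes the dimension from the exponent. It uses a random projection, analyzed by Gordon's comparison [10].

**Lemma 3.7.** *Let $w$ be a symmetric distribution on at most $2K$ points of norm at most $R$ in $\mathbb R^L$. Let $q\ge10$ and $\vartheta\ge1$, and suppose that $w\{a:\langle a,x\rangle\ge20q\}\ge e^{-q}$ for some $|x|\le1$. Then one can find, with probability at least $\frac12$, a vector $v$ with*

$$|v|=O\big(\vartheta+\sqrt{\log R}\big),\qquad\mathbb E_we^{\langle a,v\rangle}>e^q,$$

*using $(KLR\vartheta)^{O(1)}\exp\big(O(q+R\log^2(R\vartheta)/\vartheta)\big)$ operations.*

*Proof.* We may assume $|x|=1$, and the hypothesis implies $R\ge20q$. Put

$$r=\max\{\vartheta,40\sqrt{\log2R}\},\qquad D=\lceil100r^2R^2\rceil .$$

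Let $W\in\mathbb R^{D\times L}$ have independent $N(0,1/D)$ entries, and put $x'=Wx/|Wx|$.

We first show that the hypothesis survives the projection. Given $Wx$, the number $\langle Wa,x'\rangle$ is Gaussian with mean $\langle a,x\rangle|Wx|$ and variance at most $R^2/D\le\frac1{100}$. By Chebyshev's inequality, $|Wx|\ge\frac34$ with probability at least $0.99$. For each $a$, the probability that $|Wa|>2R$, or that $\langle Wa,x'\rangle$ deviates from this mean by more than $q$, is at most $0.01$. By Markov's inequality, with probability at least $0.9$,

$$w\{a:|Wa|\le2R,\ \langle Wa,x'\rangle\ge14q\}\ge\tfrac12e^{-q}.$$

In this event, apply Lemma 3.6 to the projected points with norm bound $2R$. Repeating its procedure within the stated number of operations finds, with probability at least $0.9$, a vector $v'$ with $|v'|\le r$ and $\mathbb E_we^{\langle Wa,v'\rangle}>e^q$.

It remains to return to $\mathbb R^L$. Define

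$$U=\max_p\{2r|W\mu_p|-4r|\mu_p|-\mathrm{KL}(p\|w)\},$$

where $p$ ranges over the distributions on the support of $w$. The choice $p=w$ shows that $U\ge0$.

For unit vectors $\omega\in\mathbb R^D$, compare the processes $\sqrt D\langle\omega,W\mu\rangle$ and $|\mu|\langle g,\omega\rangle+\langle g',\mu\rangle$, where $g,g'$ are independent standard Gaussian vectors. The increment variance of the second exceeds that of the first by

$$|\mu-\mu'|^2-2\langle\omega,\omega'\rangle\big(|\mu||\mu'|-\langle\mu,\mu'\rangle\big)\ge(|\mu|-|\mu'|)^2\ge0 .$$

By (F4), (F1), and Jensen's inequality,

$$\mathbb EU\le2rR\,\mathbb E\Big(\frac{|g|}{\sqrt D}-2\Big)_++\mathbb E\log\mathbb E_we^{2r\langle a,g'\rangle/\sqrt D}\le2rR\sqrt{\frac2D}+\frac{2r^2R^2}D<1 .$$

Thus $U<q$ with probability at least $0.9$.

Now compute $p(a)\propto w(a)e^{\langle Wa,v'\rangle}$. By (F1), $r|W\mu_p|>q+\mathrm{KL}(p\|w)$. If $U<q$, then

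$$4r|\mu_p|\ge2r|W\mu_p|-\mathrm{KL}(p\|w)-U>q+\mathrm{KL}(p\|w).$$

By (F1) again, $v=4r\mu_p/|\mu_p|$ has the required properties. □

*Proof of Theorem 3.2.* Put $s=\ell$ if $\varepsilon=0$, and $s=\log(e/\varepsilon)$ otherwise. Thus $\theta=Cs\ell$, where $C\ge4$ is fixed below. The algorithm generates candidates $u$ of norm at most $\theta$ and evaluates $f(\pm u)$. It returns a violating vector if it finds one. Otherwise it asserts that $f\le1+\varepsilon$ on the unit ball. We assume that $f(x)>1+\varepsilon$ for some $|x|\le1$, and show that a violation is found with probability at least $\frac12$.

Omit terms of weight zero. If $f(0)>1$, we are done. Otherwise let $\delta=1+\varepsilon-f(0)\ge\varepsilon$. If $\delta=0$, then $f(0)=1$, and any nonzero $a_k$ gives a violation at one of $\pm a_k/|a_k|$. So assume $\delta>0$, and define

$$\pi_k=w_k/\delta,\qquad\varphi(u)=\sum_k\pi_k(\cosh\langle a_k,u\rangle-1).$$

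Since $\frac12(f(u)+f(-u))=f(0)+\delta\varphi(u)$, any candidate with $\varphi(u)>1$ gives a violation.

*Elementary candidates.* Let $\mu=\sum_k\pi_ka_k$ and $Q=\sum_k\pi_ka_ka_k^T$. Test the vectors of length $\theta$ in the direction of $\mu$, of a top eigenvector of $Q$, and of each $a_k$. We have $f(u)\ge f(0)+\delta\langle\mu,u\rangle$ and $\varphi(u)\ge\frac12u^TQu$. If all these tests fail, then

$$|\mu|\le\tfrac14,\qquad Q\preceq\tfrac14I,\qquad\pi_k(\cosh(\theta|a_k|)-1)\le1\ \text{ for all }k.\tag{7}$$

Put $t_k=\langle a_k,x\rangle$. Then $\sum_k\pi_k(e^{t_k}-1)>1$. As $e^t-1\le t+t^2$ for $t\le1$, the first two bounds in (7) give

$$\sum_{t_k>1}\pi_ke^{t_k}>\tfrac12 .$$

Call $k$ *short* if $|a_k|\le\rho$, where $\rho=2\log(16K)/\theta$. If $t_k>1$ and $k$ is not short, the third bound in (7) gives

$$\pi_ke^{t_k}\le4e^{-(\theta-1)|a_k|}\le\frac1{4K}.$$

The short terms with $t_k>1$ therefore contribute more than $\frac14$. In particular, $1<\rho\le e^\ell$. Since $\sum_{j\ge1}e^{j+1}e^{-2j}/7<\frac14$, there is an integer $1\le j\le\rho$ such that

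$$A=\{k\text{ short}:t_k\ge j\}\quad\text{satisfies}\quad\pi(A)\ge e^{-2j}/7 .$$

*Passing to a probability distribution.* Put $q=10js$. We need a set $F$ of short indices with

$$\pi(A\cap F)\ge2e^{-q}\max\{1,\pi(F)\}.\tag{8}$$

If $\varepsilon>0$, let $F$ contain all short indices. Then $\pi(F)\le1/\varepsilon$, and (8) follows from $14e^{2j}/\varepsilon\le e^{10js}$.

If $\varepsilon=0$, let $\mu_A$ be the $\pi$-weighted mean of the $a_k$ with $k\in A$. It has norm at least $1$, so some $k_0\in A$ satisfies $\langle\mu_A,a_{k_0}\rangle\ge1$. Take

$$F=\{k\text{ short}:\langle a_k,a_{k_0}\rangle\ge\tfrac12\}.$$

These inner products are at most $\rho^2$, so $\pi(A\cap F)\ge\pi(A)/(2\rho^2)$. By (7), $\pi(F)\le4a_{k_0}^TQa_{k_0}\le\rho^2$. Now (8) follows from $28\rho^4e^{2j}\le e^{10j\ell}$.

The algorithm tries every $j$ and, if $\varepsilon=0$, every $k_0$. For each choice with $F\ne\emptyset$, it forms the symmetric distribution that gives weight $\pi_k/(2\pi(F))$ to each of $\pm200s\,a_k$, $k\in F$. It runs the algorithm of Lemma 3.7, within the stated operation bound, with

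$$\vartheta=\ell,\qquad R=200s\rho=\frac{400\log(16K)}{C\ell}.$$

For the right choice, the hypothesis of Lemma 3.7 holds by (8), because $200sj=20q$.

We have $\log(R\vartheta)=O(\ell)$, uniformly in $C\ge4$. Hence the resulting vector satisfies $|v|\le C'\ell$, with $C'\ge1$ independent of $C$. Choose $C=200C'$. Then $u=200s\,v$ has norm at most $\theta$. With probability at least $\frac12$, Lemma 3.7 and (8) give

$$\varphi(u)>\pi(F)(e^q-1)\ge2e^{-q}(e^q-1)>1 .$$

Finally, $q\le R/20$ for every choice of $j$. The exponent in the operation count is therefore

$$O\big(q+R\log^2(R\vartheta)/\vartheta\big)=O(R\ell)=O(\log(16K)).$$

There are at most $K\rho$ choices, so the total number of operations is polynomial in $K$ and $L$. □

*Proof of Corollary 3.3.* Run the ellipsoid method [11] in the affine space $Gy+h=0$. At a center $y$ with $|y|>B$, cut with the ball constraint. Otherwise apply Theorem 3.2 to each robust constraint. Repeat each call often enough that the total error probability is at most $\gamma$.

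If a vector $u$ is returned for constraint $i$, cut with the gradient of the convex function $y\mapsto\operatorname{lse}(\tilde A_i(u)y+\tilde b_i(u))$. Since $|u|\le\theta$, this removes no feasible point of $(RGP_\theta)$. If no vector is returned, record $y$ and cut with the objective, or stop if $c=0$. Unless an error occurred, every recorded point has the claimed feasibility.

By convexity, the feasible points of $(RGP_\theta)$ with cost at most $OPT_\theta+\eta$ contain a ball of radius $r_0\eta/(\eta+2|c|B)$. No part of this ball is removed until a point of cost at most $OPT_\theta+\eta$ has been recorded. The decrease in volume forces this to happen after polynomially many iterations. We return the best recorded point. □

The algorithm is a separation method, not a compact convex reformulation, and its constants are far too large for direct use. We prove no lower bound on the factor. Whether a constant factor is achievable in polynomial time remains open. The first part of the proof of Theorem 3.2 also gives a simple method with a weaker guarantee.

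**Remark 3.8.** *For $\theta=2\log(16K)$ we have $\rho=1$, so one of the elementary candidates must succeed. Hence $(Sep_{\theta,0})$ can be solved deterministically for this $\theta$ with one eigenvector computation and $O(K)$ evaluations of $f$.*
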